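# The worst-case dimension of incremental orthogonal component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental orthogonal component analysis (IOCA) adds a component whenever the residual of an input reaches a threshold that rises with the current dimension. We determine how large this dimension can become on unit vectors, in exact arithmetic. Suppose that $K$ vectors pass nondecreasing thresholds $\tau_j<1$ and lie within $\epsilon$ of a subspace. The least possible dimension of that subspace is $\sum_j p_\epsilon(\tau_j)$, up to an additive $3+\frac54\ln(K/\epsilon^2)$, where $p_\epsilon$ inverts a binary Kullback–Leibler divergence. For a constant threshold we determine it to within one. For the threshold functions $f(\omega)=\omega^c$, it follows that reordering a dataset in $\mathbb R^d$ can change the output dimension by a factor $(1+o(1))\ln d/\ln\ln d$, and by no more. For these thresholds and offline dimension $1\ll k\ll d$, no method that grows a subspace online with the same error guarantee improves on the leading term of IOCA's worst-case dimension, even with randomization.

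*Keywords:* Dimensionality reduction; Orthogonal component; Target dimension estimation; Online learning; Lower bound

## 1. Introduction

An online dimensionality reduction method has to choose its feature subspace before it has seen the whole dataset. Directions taken from early noisy samples may fit later samples badly, so the method can end with more components than the data require. Whether its final dimension is a useful estimate of the intrinsic dimension depends on the size of this excess.

IOCA (Zhu, Xu, Shen, & Zhao, 2017) is a particularly simple method of this kind. It keeps a subspace $S\subseteq\mathbb R^d$, initially zero, and adjoins a unit input $x$ exactly when

$$\operatorname{dist}(x,S)\ge f(\dim S/d). \tag{1}$$

Here $f:[0,1]\to[0,1]$ is strictly increasing. Its authors suggest $f(\omega)=\omega^c$, with $c=1$ as the default. They prove that a run ending in dimension $k$ approximates every input with error below $f(k/d)$. Their analysis of $k$ itself assumes isotropic random data, and the effect of the input order on $k$ is measured experimentally.

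In this paper, we construct streams on which (1) is as wasteful as possible, and we prove a matching inequality. For unit vectors, this gives (1) a nearly exact worst-case formula for every nondecreasing sequence of thresholds; (2) the sharp dependence of IOCA on the input order; (3) datasets of size $O(d)$ on which a random order is almost as bad as the worst case, when $f$ is continuous and $k$ is proportional to $d$; (4) a lower bound for all online subspace methods, which IOCA meets with leading constant one when $f(\omega)=\omega^c$ and $1\ll k\ll d$.

Section 2 reviews earlier work. Section 3 describes the construction, and Section 4 states the theorems. Section 5 evaluates the formulas, and Section 6 concludes. The proofs are in the appendices.

## 2. Related work

Residual tests with a fixed threshold appear in several areas. Engel, Mannor, and Meir (2004) used one to sparsify kernel dictionaries. Balcan, Blum, and Vempala (2015) used one in lifelong learning. In that setting, Cao, Liu, and Vempala (2022) proved that $O(r\log(\log r/\tau))$ features are learned at tolerance $\tau$, when the shared subspace has dimension $r$ and the noise is of order $\tau/\sqrt r$.

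Online low-rank approximation with aggregate error was studied by Boutsidis, Garber, Karnin, and Liberty (2015), by Bhaskara, Lattanzi, Vassilvitskii, and Zadimoghaddam (2019), and by Woodruff and Yasuda (2023). For online row selection, Cohen, Musco, and Pachocki (2016) combined a determinant potential with lower bounds from streams of geometrically growing scale; see also Woodruff and Yasuda (2022). These techniques explain why online selection costs a logarithmic factor. Our concern is the exact cost.

The closest result comes from reduced basis theory. Improving on Binev et al. (2011), DeVore, Petrova, and Wojtaszczyk (2013, Lemma 2.1) bounded a product of Gram–Schmidt residuals in terms of distances to an $r$-dimensional subspace. In the notation of Section 3, their lemma gives

$$r\ge K\,p_\epsilon\big((\tau_1\cdots\tau_K)^{1/K}\big). \tag{2}$$

For a constant threshold, our inequality is therefore theirs. What is new in that case is a construction attaining (2) to within one dimension, after rounding, for all parameter values. For increasing thresholds we replace the right side of (2) by $\sum_jp_\epsilon(\tau_j)$ and show that this is sharp. Since $p_\epsilon$ is strictly convex in $\ln\tau$ for $\tau>\epsilon$, the new bound is strictly stronger whenever the thresholds exceed $\epsilon$ and are not all equal.

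Neumayer and Ullrich (2026) recently found the sharp offline comparison: the best $m$ data vectors lose a factor $(m+1)/(m-r+1)$ in maximum error against the best $r$-dimensional subspace. Arrival order plays no role in that problem.

Our construction uses the converse of Cauchy's interlacing theorem (Fan & Pall, 1957; Horn & Johnson, 2013, Section 4.3). Let a real symmetric matrix $A$ have eigenvalues $a_1\ge\dots\ge a_n$, and suppose that

$$a'_1\ge a_1\ge a'_2\ge\dots\ge a_n\ge a'_{n+1}. \tag{3}$$

Then $A$ is the leading block of a real symmetric matrix of order $n+1$ with eigenvalues $a'_1,\dots,a'_{n+1}$.

## 3. Worst-case streams

Throughout, arithmetic is exact and data are unit vectors. Some normalization is necessary. For general inputs, IOCA multiplies the threshold by the largest norm seen so far. For small $\eta$, the vectors $e_1,\eta e_1,\dots,\eta e_d$ then give dimension $1$ or $d$, according to whether $e_1$ comes first or last.

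### 3.1. Cost of one accepted vector

Fix $0<\epsilon<1$ and $0\le\tau_1\le\dots\le\tau_K<1$. A *chain* is a sequence of linearly independent unit vectors with

$$\operatorname{dist}(x_j,\operatorname{span}\{x_1,\dots,x_{j-1}\})\ge\tau_j\qquad(1\le j\le K).$$

Let $r^*$ be the least dimension of a subspace $U$ such that some chain lies within $\epsilon$ of $U$. Projecting $U$ onto the span of the chain increases neither its dimension nor these distances. Hence the chain and $U$ may always be taken in $\mathbb R^K$.

Put $q=1-\epsilon^2$. For $\epsilon\le\tau\le1$, define $p_\epsilon(\tau)$ as the unique $p\in[0,q]$ with

$$p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}=2\ln\frac1\tau. \tag{4}$$

Set $p_\epsilon(\tau)=0$ for $\tau<\epsilon$. This function is jointly continuous, nondecreasing in $\tau$ and nonincreasing in $\epsilon$. With $H$ the binary entropy in nats, (4) reads

$$2\ln(\tau/\epsilon)=p\ln(q/\epsilon^2)+H(p). \tag{5}$$

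We will see that each accepted vector uses up $p_\epsilon(\tau)$ dimensions of $U$. To measure how much has been used, define for $\lambda>0$ and $0\le a\le1$

$$Z_\lambda(a)=1-a+ae^{-\lambda},\qquad \phi_\lambda(a)=-\frac{\ln Z_\lambda(a)}{\lambda},\qquad \psi_\lambda(a)=\frac{ae^{-\lambda}}{Z_\lambda(a)}.$$

Both $\phi_\lambda$ and $\psi_\lambda$ are increasing bijections of $[0,1]$, and

$$\partial_\lambda(\lambda\phi_\lambda)=\psi_\lambda,\qquad \partial_\lambda\psi_\lambda=-\psi_\lambda(1-\psi_\lambda). \tag{6}$$

In particular, $\phi_\lambda=\int_0^1\psi_{u\lambda}\,du$ is nonincreasing in $\lambda$.

To a threshold $\tau\in(\epsilon,1)$, with $p=p_\epsilon(\tau)$, we associate

$$\lambda(\tau)=\ln\frac{q(1-p)}{p(1-q)}>0.$$

This parameter decreases as $\tau$ increases. For $\lambda=\lambda(\tau)$ we have $Z_\lambda(q)=(1-q)/(1-p)$, and (4) gives

$$\tau^2e^{-\lambda p}=Z_\lambda(q),\qquad pZ_\lambda(q)=qe^{-\lambda}. \tag{7}$$

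We apply these functions to symmetric matrices through their eigenvalues. Let $0\preceq B\preceq I$, and let $A$ be $B$ without its last row and column. The Schur complement formula gives

$$\min_{z:\ z_{\rm last}=1}z^\top Z_\lambda(B)z=\frac{\det Z_\lambda(B)}{\det Z_\lambda(A)}=e^{-\lambda[\operatorname{tr}\phi_\lambda(B)-\operatorname{tr}\phi_\lambda(A)]}. \tag{8}$$

### 3.2. Eigenvalue policy

We build a matrix one row and column at a time, and its final range will be $U$. A step wastes nothing if $\operatorname{tr}\phi_\lambda$ and $\operatorname{tr}\psi_\lambda$ both increase by exactly $p$. We meet these two conditions while keeping at most two eigenvalues strictly between $0$ and $1$.

Write $\phi_\lambda=\psi_\lambda+h_\lambda\circ\psi_\lambda$, where

$$h_\lambda(y)=\lambda^{-1}\ln\big(1+(e^\lambda-1)y\big)-y.$$

This function is strictly concave, vanishes at $0$ and $1$, and is largest at $\mu=1/\lambda-1/(e^\lambda-1)$. Consider pairs $0\le\alpha\le\mu\le\beta\le1$ with

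$$h_\lambda(\alpha)+h_\lambda(\beta)=h_\lambda(\mu). \tag{9}$$

As $\alpha$ moves from $0$ to $\mu$, its partner $\beta$ increases continuously and strictly from $\mu$ to $1$. For each $\vartheta\in[0,1]$, there is therefore a unique such pair with $\alpha(\vartheta)+\beta(\vartheta)=\mu+\vartheta$. Define

$$g_\lambda(\theta)=\begin{cases}0,&\theta\le0,\\ \psi_\lambda^{-1}(\alpha(\theta)),&0\le\theta\le1,\\ \psi_\lambda^{-1}(\beta(\theta-1)),&1\le\theta\le2,\\ 1,&\theta\ge2.\end{cases}$$

This function is continuous, and it is strictly increasing on $[0,2]$.

For $1\le\theta\le n$, a symmetric matrix of order $n$ is *in state* $(\lambda,\theta)$ if its eigenvalues are $g_\lambda(\theta-i)$, $0\le i<n$. Such a matrix $A$ has rank $\lceil\theta\rceil$. Apart from zeros, the eigenvalues of $\psi_\lambda(A)$ are $\lfloor\theta\rfloor-1$ ones and the pair (9) with $\vartheta=\theta-\lfloor\theta\rfloor$. Hence

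$$\operatorname{tr}\psi_\lambda(A)=\theta-1+\mu,\qquad \operatorname{tr}\phi_\lambda(A)=\theta-1+\mu+h_\lambda(\mu). \tag{10}$$

For $0\le p\le1$, the spectra of state $(\lambda,\theta)$ at order $n$ and state $(\lambda,\theta+p)$ at order $n+1$ satisfy (3), because $g_\lambda$ is nondecreasing. We can thus pass from the first state to the second by adding a row and a column.

### 3.3. Algorithm of the construction

Algorithm 1 repeats this step. When the threshold changes, it first moves the eigenvalues to a state with the new parameter.

**Algorithm 1.** Worst-case chain for $\epsilon<\tau_1\le\dots\le\tau_K<1$

1. Put $p_j=p_\epsilon(\tau_j)$, $\lambda_j=\lambda(\tau_j)$, $\lambda_0=\lambda_1$, $\theta_0=1$ and
$$\theta_j=\theta_{j-1}+\tfrac54(\lambda_{j-1}-\lambda_j)+p_j.$$
2. Let $A_0$ be a diagonal matrix of order $\lceil\theta_K\rceil$ in state $(\lambda_0,1)$.
3. For $j=1,\dots,K$:
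   - (a) Keep the eigenvectors of $A_{j-1}$ and replace its eigenvalues, in order, by those of state $(\lambda_j,\theta_j-p_j)$.
   - (b) Add a row and a column to obtain $A_j$ in state $(\lambda_j,\theta_j)$.
   - (c) Put $x_j=\tau_jz$, where $z$ attains the minimum in (8) for $B=A_j$ and $\lambda=\lambda_j$.
4. Pad the $x_j$ with zeros. Output them and $U=\operatorname{range}A_K$.

## 4. Analysis

### 4.1. Analysis of the dimension reached by IOCA

Our main result says that the costs $p_\epsilon(\tau_j)$ add up, and that Algorithm 1 pays almost nothing else.

**Theorem 4.1.** *Let $0<\epsilon<1$, $0\le\tau_1\le\dots\le\tau_K<1$ and $R=\sum_{j=1}^Kp_\epsilon(\tau_j)$. Then*

$$R\le r^*\le R+3+\tfrac54\ln(K/\epsilon^2).$$

*If all thresholds are equal, then $r^*$ is $\lceil R\rceil$ or $\lceil R\rceil+1$.*

Appendix A contains the proof. The vectors accepted by IOCA form a chain with $\tau_j=f((j-1)/d)$. We can therefore describe, up to the additive term, which pairs of outputs a single dataset can have.

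**Theorem 4.2.** *Let $1\le k<K\le d$, $\epsilon=f(k/d)$ and $R=\sum_{j=0}^{K-1}p_\epsilon(f(j/d))$.*

*(i) If two orders of one dataset of unit vectors in $\mathbb R^d$ give dimensions $k$ and $K$, then $R\le k$.*

*(ii) If $R+3+\frac54\ln(K/\epsilon^2)<k$, then such a dataset exists with $K+k$ vectors.*

**Corollary 4.1.** *Let $f$ be continuous, $d\to\infty$ and $k/d\to\kappa\in(0,1)$. Among datasets of unit vectors that give dimension $k$ in some order, the largest dimension obtainable in another order is $(\Lambda(\kappa)+o(1))d$, where*

$$\Lambda(\kappa)=\max\Big\{\gamma\in[\kappa,1]:\ \int_\kappa^\gamma p_{f(\kappa)}(f(\omega))\,d\omega\le\kappa\Big\}. \tag{11}$$

Both statements are proved in Appendix B. In practice the data are often shuffled before they are processed. This does not lower the limit (11), even for datasets of linear size.

**Theorem 4.3.** *Fix a continuous $f$, $\kappa\in(0,1)$ and $\delta>0$. For all large $d$, there is a dataset of $O(d)$ unit vectors in $\mathbb R^d$, with repetitions, on which one order gives dimension at most $\kappa d$, while a uniformly random order gives at least $(\Lambda(\kappa)-\delta)d$ with probability $1-O(1/d)$. The implied constants depend on $f,\kappa,\delta$.*

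Appendix C contains the proof.

### 4.2. Analysis of arbitrary online methods

We now ask whether another method could do better. An *online method* starts from $S_0=\{0\}$ and chooses a subspace $S_t$ from $x_1,\dots,x_t$ and its own random bits. Its *error* is $\max_t\operatorname{dist}(x_t,S_t)$. Its *cost* is the larger of $\max_t\dim S_t$ and the number of steps with $S_t\ne S_{t-1}$.

For a method that only enlarges its subspace, the cost is the final dimension. The added directions need not come from the data. A method may also revise old components, at one unit for each step in which it does so.

**Theorem 4.4.** *Fix $0<\epsilon<\tau<1$ and $r\ge1$. Consider streams of unit vectors in $\mathbb R^d$ within $\epsilon$ of an $r$-dimensional subspace.*

*(i) The residual test with constant threshold $\tau$ has error below $\tau$ and cost at most $r/p_\epsilon(\tau)$.*

*(ii) For each positive integer $n<(r-1)/p_\epsilon(\tau)$, there is a random stream of this kind on which every online method has error at least $\tau$ or cost at least $n$, with probability $1-O(1/d)$ as $d\to\infty$.*

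For large $r$ and sufficiently high ambient dimension, the price of working online is thus the factor $1/p_\epsilon(\tau)$. IOCA instead promises error below $f(K/d)$ at cost $K$, so its tolerance depends on its own output. The next theorem treats this guarantee. Write $\ell(z)=\ln z/\ln\ln z$.

**Theorem 4.5.** *Fix $f(\omega)=\omega^c$ with $c>0$. Let $k\to\infty$ and $d/k\to\infty$.*

*(i) On every stream of unit vectors within $f(k/d)$ of a $k$-dimensional subspace, IOCA ends in dimension at most $(1+o(1))k\,\ell(d/k)$.*

*(ii) For each $\delta\in(0,1)$, there is a random stream of this kind on which every online method, with probability $1-o(1)$, has cost $K>(1-\delta)k\,\ell(d/k)$ or error at least $f(K/d)$. After a suitable reordering of that stream, IOCA ends in dimension $k$.*

**Corollary 4.2.** *For fixed $c>0$ and $f(\omega)=\omega^c$, the largest ratio between the dimensions given by two orders of one dataset of unit vectors in $\mathbb R^d$ is $(1+o(1))\ln d/\ln\ln d$.*

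These statements are proved in Appendix D. The leading term does not depend on $c$, so tuning the exponent cannot reduce it.

## 5. Numerical examples

The values in this section are evaluations of the formulas, and no proof relies on them. Table 1 follows from (5). With noise $0.02$, for instance, a tolerance ten times the noise still doubles the dimension in the worst case.

**Table 1.** Tolerance $\tau$ at which the factor $1/p_\epsilon(\tau)$ of Theorem 4.4 takes a given value.

| | Factor 2 | Factor 4 | Factor 10 |
|---|---|---|---|
| $\epsilon=0.02$ | 0.200 | 0.070 | 0.035 |
| $\epsilon=0.10$ | 0.446 | 0.235 | 0.148 |

For the default threshold $f(\omega)=\omega$, we have $\Lambda(\kappa)=1$ exactly when $\kappa\ge\kappa_*$, where $\kappa_*$ is the unique solution of

$$\int_{\kappa_*}^1p_{\kappa_*}(\omega)\,d\omega=\kappa_*.$$

Quadrature gives $\kappa_*\approx0.286$. So in high dimension, IOCA can reduce a dataset to 29% of its coordinates in one order and keep all $d$ coordinates in another. At a fixed ratio below $\kappa_*$ this is impossible for large $d$.

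## 6. Conclusion

For unit vectors, the worst-case dimension of IOCA is governed by an additive formula: a vector accepted at threshold $\tau$ uses $p_\epsilon(\tau)$ dimensions of any subspace that fits the data within $\epsilon$. The formula determines the sensitivity of IOCA to the input order. For power thresholds and $1\ll k\ll d$, it also shows that the resulting loss is unavoidable for online methods with the same guarantee.

Two questions remain. The first is the true size of the additive term in Theorem 4.1 for varying thresholds. The second is the optimal online method when $k$ is proportional to $d$. In that range Corollary 4.1 describes IOCA, but our lower bound for general methods does not apply.

## Appendix A. Proof of Theorem 4.1

### A.1. The lower bound

Let a chain lie within $\epsilon$ of $U$, and let $P$ be the orthogonal projection onto $U$. Delete the vectors with $\tau_j\le\epsilon$. This leaves $R$ unchanged and does not decrease the other residuals. We may therefore put $p_j=p_\epsilon(\tau_j)$ and $\lambda_j=\lambda(\tau_j)$.

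Let $b_1,\dots,b_K$ be the Gram–Schmidt basis of the chain, and let $C_j=(b_i^\top Pb_l)_{i,l\le j}$, with $C_0$ empty. Then $0\preceq C_j\preceq I$. In the basis $b_1,\dots,b_j$, the last coordinate of $x_j$ is at least $\tau_j$. Since $\|Px_j\|^2\ge q$, (7) gives

$$x_j^\top Z_{\lambda_j}(C_j)x_j=1-(1-e^{-\lambda_j})\|Px_j\|^2\le Z_{\lambda_j}(q)=\tau_j^2e^{-\lambda_jp_j}.$$

Comparing with (8), we obtain

$$\operatorname{tr}\phi_{\lambda_j}(C_j)\ge\operatorname{tr}\phi_{\lambda_j}(C_{j-1})+p_j.$$

The thresholds are nondecreasing, so $\lambda_j\le\lambda_{j-1}$ and $\phi_{\lambda_j}\ge\phi_{\lambda_{j-1}}$ for $j\ge2$. The inequalities therefore telescope to

$$R\le\operatorname{tr}\phi_{\lambda_K}(C_K)\le\operatorname{rank}C_K\le\dim U.$$

### A.2. One step of the construction

**Lemma A.1.** *In Algorithm 1, $\|x_j\|=1$ and $x_j^\top A_jx_j=q$.*

**Proof.** Drop the index $j$ and write $B=A_j$. Let $\pi(t)$ be the quantity (8) with parameter $t$ and with $B$ fixed. By (10), step 3(b) increases both $\operatorname{tr}\phi_\lambda$ and $\operatorname{tr}\psi_\lambda$ by $p$. Hence (6) and (8) give

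$$\pi(\lambda)=e^{-\lambda p},\qquad \pi'(\lambda)=-pe^{-\lambda p}.$$

Let $z$ be the minimizer at $t=\lambda$. The function $t\mapsto z^\top Z_t(B)z-\pi(t)$ is nonnegative and vanishes at $\lambda$. Its derivative there is zero, so $e^{-\lambda}z^\top Bz=pe^{-\lambda p}$. For $x=\tau z$, (7) now gives

$$e^{-\lambda}x^\top Bx=pZ_\lambda(q)=qe^{-\lambda},$$

that is, $x^\top Bx=q$. Finally,

$$\|x\|^2-(1-e^{-\lambda})q=x^\top Z_\lambda(B)x=\tau^2e^{-\lambda p}=1-(1-e^{-\lambda})q.\qquad\square$$

### A.3. Changing the threshold

The next lemma shows that step 3(a) never lowers an eigenvalue.

**Lemma A.2.** *If $0<\lambda'\le\lambda$, then $g_{\lambda'}\big(\theta+\frac54(\lambda-\lambda')\big)\ge g_\lambda(\theta)$ for all real $\theta$.*

**Proof.** Fix $a\in(0,1)$, and let $T(\lambda)\in(0,2)$ solve $g_\lambda(T)=a$. We show that $T(\lambda)+\frac54\lambda$ is nondecreasing.

Put $y=\psi_\lambda(a)$. Integrating $\phi_\lambda=\int_0^1\psi_{u\lambda}\,du$ by parts gives $h_\lambda(y)=\lambda W(\lambda)$, where

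$$W(\lambda)=\int_0^1u\,\psi_{u\lambda}(a)\big(1-\psi_{u\lambda}(a)\big)\,du>0.$$

By (6), differentiation in $\lambda$ multiplies the integrand by $-u(1-2\psi_{u\lambda}(a))$. Thus $|W'|\le W$.

Next, $h_\lambda'(\mu+s)=-\lambda s/(1+\lambda s)$, so

$$h_\lambda(\mu)-h_\lambda(\mu+s)=\lambda J(s,\lambda),\qquad J(s,\lambda)=\int_0^s\frac{t\,dt}{1+\lambda t}.$$

The function $J$ is smooth and strictly convex in $s$ on $s>-1/\lambda$, a range that contains $[-\mu,1-\mu]$. The equation $J(s,\lambda)=W(\lambda)$ has one root $s_-\in[-\mu,0)$ and one root $s_+\in(0,1-\mu]$. Both satisfy $h_\lambda(y)+h_\lambda(\mu+s_\pm)=h_\lambda(\mu)$. By the definition of $g_\lambda$,

$$T=y+s_+\ \text{ if }y\le\mu,\qquad T=1+y+s_-\ \text{ if }y\ge\mu. \tag{A.1}$$

Both expressions equal $1$ when $y=\mu$.

Each root $s$ is smooth in $\lambda$ by the implicit function theorem, with

$$s'=\frac{W'}{\partial_sJ}+\frac{-\partial_\lambda J}{\partial_sJ}.$$

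Both $-\partial_\lambda J=\int_0^st^2(1+\lambda t)^{-2}dt$ and $\partial_sJ$ have the sign of $s$, so the second term is nonnegative. Convexity and $J(0,\lambda)=0$ give $W=J\le|s|\,|\partial_sJ|$. The first term is therefore at least $-|s|\ge-1$. Also $y'\ge-1/4$ by (6).

Both expressions in (A.1) consequently have derivative at least $-5/4$. They agree wherever the formula switches, so $T$ is continuous and its lower Dini derivatives are at least $-5/4$. Hence $T(\lambda')\le T(\lambda)+\frac54(\lambda-\lambda')$.

Taking $a=g_\lambda(\theta)$ proves the lemma for $0<\theta<2$. For other $\theta$ it is immediate. $\square$

### A.4. The upper bound

First suppose that $\tau_1>\epsilon$, and run Algorithm 1. The unit vector $x_j$ has entry $\tau_j$ in a coordinate where all earlier vectors vanish. The output is therefore a chain.

By Lemma A.2, the leading block of $A_K$ of the same order as $A_j$ dominates $A_j$ in the positive semidefinite order. The projection $P$ onto $U=\operatorname{range}A_K$ dominates $A_K$. Lemma A.1 gives $\|Px_j\|^2\ge q$, so $\operatorname{dist}(x_j,U)\le\epsilon$. Thus

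$$r^*\le\lceil\theta_K\rceil=1+\big\lceil R+\tfrac54(\lambda_1-\lambda_K)\big\rceil. \tag{A.2}$$

This proves the claim for a constant threshold above $\epsilon$. For a constant threshold at most $\epsilon$, the chain $x_j=\sqrt q\,e_0+\epsilon e_j$ gives $r^*\le1$.

For general thresholds we may assume $K\ge2$. Define $\tau_*\in(\epsilon,1)$ by $p_\epsilon(\tau_*)=q/K$, and replace each $\tau_j$ by $\max(\tau_j,\tau_*)$. A chain for the new thresholds is a chain for the old ones. The replacement increases $R$ by less than $1$ and ensures $\lambda_1\le\ln(K/\epsilon^2)$. Now apply (A.2). $\square$

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.1

**Proof of Theorem 4.2.** (i) In the run ending in dimension $k$, each input is either accepted or has residual below $f(k/d)$. The dataset therefore lies within $\epsilon$ of a $k$-dimensional subspace. Apply Theorem 4.1 to the vectors accepted in the other run.

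(ii) By continuity, the hypothesis still holds with some $\epsilon'<\epsilon$ in place of $\epsilon$. Theorem 4.1 gives a chain in $\mathbb R^K\subseteq\mathbb R^d$, with thresholds $f((j-1)/d)$, within $\epsilon'$ of a subspace $U\subseteq\mathbb R^K$ of dimension at most $k$. Enlarge $U$ inside $\mathbb R^K$ to dimension $k$. The dataset consists of the chain and an orthonormal basis of $U$.

If the basis comes first, it is accepted, and the chain is rejected because $\epsilon'<f(k/d)$. If the chain comes first, it is accepted and spans the whole dataset. $\square$

**Proof of Corollary 4.1.** If $K/d\to\gamma\ge\kappa$, then $R/d$ converges to the integral in (11), by uniform continuity. That integral is strictly increasing in $\gamma$, and the additive term in Theorem 4.2 is $o(d)$. Part (i) excludes every $\gamma>\Lambda(\kappa)$. Part (ii) attains every $\gamma\in(\kappa,\Lambda(\kappa))$. $\square$

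## Appendix C. Proof of Theorem 4.3

We use the standard device of geometric multiplicities to imitate a chosen order. Taking many short orthogonal chains keeps the multiplicities bounded.

Choose $\gamma$ with $\max(\kappa,\Lambda(\kappa)-\delta)<\gamma<\Lambda(\kappa)$. Choose $0<\epsilon<f(\kappa)$ with $\rho:=\int_0^\gamma p_\epsilon(f(\omega))\,d\omega<\kappa$. Fix an integer $m$ so large that

$$\rho+\frac2m\le\kappa,\qquad \gamma\,\frac{m-1}{m+2}>\Lambda(\kappa)-\delta.$$

Put $n=\lfloor\gamma d/(m(m+2))\rfloor$ and $\sigma_i=f\big((i+1)\gamma/(m+2)\big)<1$ for $1\le i\le m$.

Take $mn$ mutually orthogonal $m$-dimensional blocks in $\mathbb R^d$, and assign $n$ of them to each level $i$. By Theorem 4.1, a block of level $i$ contains a chain of length $m$ with constant threshold $\sigma_i$, within $\epsilon$ of a subspace of that block of dimension at most $mp_\epsilon(\sigma_i)+2$. By monotonicity of $p_\epsilon\circ f$, these subspaces have total dimension at most

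$$mn\sum_{i=1}^mp_\epsilon(\sigma_i)+2mn\le\rho d+2d/m\le\kappa d.$$

The *items* are the chain vectors and an orthonormal basis of each subspace. There are at most $2m^2n$ items. Give the $j$th vector of a level-$i$ chain the label $s=(i-1)m+j$, and give basis vectors the label $m^2+1$. Put $Q=8m^2$, and include $w_s=Q^{2(m^2+1-s)}$ copies of each item with label $s$. The dataset has size $O(d)$.

If the basis vectors come first, all later residuals are at most $\epsilon$. For large $d$ we have $\epsilon<f(\lfloor\kappa d\rfloor/d)$, so the dimension never exceeds $\kappa d$.

Generate a uniformly random order by giving all copies independent exponential arrival times of rate one. Call an item with label $s$ *punctual* if its first copy arrives in $[1/(Qw_s),\,Q/w_s)$. These intervals are disjoint and ordered by $s$. Items fail to be punctual independently, each with probability at most $1/Q+e^{-Q}\le2/Q$. The number of failures has mean and variance at most $n/2$. By Chebyshev's inequality, it is at most $n$ with probability at least $1-2/n$.

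On this event, at least $mn-n$ blocks contain only punctual items. Consider the first copy of a chain vector in such a block, of level $i$. At most $imn+n\le(i+1)\gamma d/(m+2)$ items have appeared before it, so the current threshold is at most $\sigma_i$. Within its block, only its predecessors in the chain have appeared. The other blocks are orthogonal to this one, so its residual is at least $\sigma_i$, and it is accepted.

The final dimension is at least $m(m-1)n$, which exceeds $(\Lambda(\kappa)-\delta)d$ for large $d$. $\square$

## Appendix D. Proofs of Theorems 4.4 and 4.5 and Corollary 4.2

**Lemma D.1.** *Let $0\le m<n<d$ and $0<\tau<\tau'<1$. Apply a uniformly random orthogonal transformation of $\mathbb R^d$ to a chain of length $n$ with constant threshold $\tau'$. On this stream, every online method satisfies*

$$\Pr[\text{cost}\le m\text{ and error}<\tau]\le\frac{nm}{(n-m)(d-n)(1-\tau^2/\tau'^2)}.$$

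**Proof.** Condition on the random bits and on $x_1,\dots,x_{t-1}$, and let $V$ be the span of these vectors. The next Gram–Schmidt vector $b_t$ is uniform on the unit sphere of $V^\perp$. Let $E$ be the projection of $S_{t-1}$ onto $V^\perp$. Since $S_{t-1}\subseteq V\oplus E$,

$$\operatorname{dist}(x_t,S_{t-1})^2\ge\tau'^2\big(1-\|P_Eb_t\|^2\big).$$

Call step $t$ *lucky* if $\dim S_{t-1}\le m$ and $\operatorname{dist}(x_t,S_{t-1})<\tau$. When $\dim S_{t-1}\le m$, the conditional mean of $\|P_Eb_t\|^2$ is at most $m/(d-n)$. By Markov's inequality, a step is lucky with probability at most $m/((d-n)(1-\tau^2/\tau'^2))$.

A run with cost at most $m$ leaves its subspace unchanged in at least $n-m$ steps. If its error is below $\tau$, all these steps are lucky. Apply Markov's inequality to the number of lucky steps. $\square$

**Proof of Theorem 4.4.** For (i), apply Theorem 4.1 to the accepted vectors. For (ii), choose $\tau'\in(\tau,1)$ with $np_\epsilon(\tau')\le r-1$. Theorem 4.1 gives a chain of length $n$ and threshold $\tau'$ within $\epsilon$ of a subspace of dimension at most $r$. Apply Lemma D.1 with $m=n-1$. $\square$

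**Proof of Theorem 4.5.** (i) Let $K$ be the final dimension. Put $\epsilon=f(k/d)$ and $u=(K-1)/k$; we may assume $u\ge1$. For $k<j<K$, (5) gives

$$2c\ln(j/k)\le2c\ln(d/k)\,p_\epsilon(f(j/d))+\ln2.$$

Sum over these $j$. The values of $p_\epsilon$ sum to at most $k$ by Theorem 4.1, and $\sum_j\ln(j/k)\ge k\int_1^u\ln t\,dt$. Therefore

$$u\Big(\ln u-1-\frac{\ln2}{2c}\Big)\le\ln(d/k). \tag{D.1}$$

This inequality holds for all $1\le k<d$. As $d/k\to\infty$, it gives $u\le(1+o(1))\ell(d/k)$.

(ii) Write $\ell=\ell(d/k)$ and put

$$n=\lfloor(1-\delta/2)k\ell\rfloor,\quad m=\lfloor(1-\delta)k\ell\rfloor,\quad \tau=f(n/d),\quad\epsilon=\tfrac12f(k/d).$$

Since $n/d\to0$ and $n/k\to\infty$, eventually $\epsilon<2\tau<1$. By (5),

$$p_\epsilon(2\tau)\le\frac{2\ln(4\ell^c)}{\ln(q/\epsilon^2)}=\frac{1+o(1)}{\ell}.$$

Since $k\to\infty$, eventually $\lceil np_\epsilon(2\tau)\rceil+1\le k$. Theorem 4.1 gives a chain of length $n$ and threshold $2\tau$ within $\epsilon$ of a $k$-dimensional subspace. Append an orthonormal basis of that subspace, and apply a uniformly random orthogonal transformation. With the basis moved to the front, IOCA ends in dimension $k$.

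In the original order, suppose that a method has cost $K\le m$ and error below $f(K/d)$. On the first $n$ inputs it then has cost at most $m$ and error below $\tau$. By Lemma D.1 with $\tau'=2\tau$, this has probability $O(n/d)=o(1)$. $\square$

**Proof of Corollary 4.2.** If two orders give dimensions $k<K$, the data lie within $f(k/d)$ of a $k$-dimensional subspace. Thus (D.1) holds, with right side at most $\ln d$. Hence $K/k\le u+1\le(1+o(1))\ell(d)$, uniformly in $k$.

For the reverse inequality, take $k=\lceil\ln d\rceil$ and apply Theorem 4.5(ii) to IOCA, whose error is always below $f(K/d)$. Since $\ell(d/k)\sim\ell(d)$ and $\delta$ is arbitrary, the result follows. $\square$
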